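\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Balanced allocation with lag and fuzz:\\ load thresholds for recovery from bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $d$-way balanced allocation, a job probes $d$ of $n$ queues and joins the shortest. Diwan, Raghavan and Upfal consider bursts of arrivals and two kinds of error: \emph{lag}, where queue depths are read from periodic snapshots, and \emph{fuzz}, where depths within $b$ of each other tie. We ask whether a system with both errors recovers from a burst at all.

We assume Poisson arrivals, exponential service, ambient load $\lambda<1$, a large fuzz $b$, a snapshot period $\Delta$ that is large in terms of $b$, and a lag that is any multiple of $\Delta$. Without bursts, an initially empty system keeps its average depth below a constant independent of $\Delta$, for a time exponential in $n$. For $d=2$ we prove that the effect of bursts has three regimes:
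\begin{enumerate}
\item \textbf{Load below $2/3$}: The system recovers from every state.
\item \textbf{Load between $2/3$ and $3/4$}: Some bursts above capacity are absorbed. Yet a suitable pair of bursts, both below capacity, starts an oscillation in which the average depth keeps returning to $\Omega(\Delta)$ for a time exponential in $n$.
\item \textbf{Load above $3/4$}: Every jump of the load to capacity or beyond, held for one full period, starts such an oscillation.
\end{enumerate}
We give both thresholds for every $d\ge2$. The same three regimes hold if $d=3$, or if the scheduler reads the latest snapshot. In the remaining cases we construct the pair of bursts only in the lower part of the middle interval.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A load balancer that reads stale reports sends too many jobs to queues that used to be short. This is known as herd behavior~\cite{old,dahlin}. A natural defense is to ignore small differences between reports. Diwan, Raghavan and Upfal~\cite{DRU} model stale reports by \emph{lag} and ignored differences by \emph{fuzz}. They also study bursts of arrivals, and find fast recovery, both in an analysis with exact information and in simulations with lag. They treat lag and fuzz as alternative error models and do not combine them. We ask: \emph{if a system has both lag and fuzz, does it recover from a burst?}

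It need not, and the informal reason is short. Take $d=2$, unit service rates and load $\lambda$. While nearly all queues hold at most $b$ jobs, nearly all comparisons are ties, so staleness does no harm. Now suppose that a snapshot shows half of the queues far deeper than the rest. The shallow half receives three quarters of the jobs, at rate $3\lambda/2$ per queue. If $\lambda>2/3$, that half fills up while the other half drains. The next snapshot shows the same picture with the halves exchanged. The backlog left by the burst is served, but the scheduler keeps building a new one.

We prove that such oscillations survive in the finite stochastic system for a time exponential in $n$, and that below $2/3$ no pattern of backlog can sustain itself. To our knowledge, this is the first proof that a burst can switch balanced allocation between two long-lived regimes. All our results are analytical. They assume Poisson arrivals, exponential service and a sufficiently large fuzz. Section~\ref{sec:framework} gives the model and defines two thresholds $\lambda_-<\lambda_+$, which equal $2/3$ and $3/4$ when $d=2$.

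\paragraph{Baseline:} Section~\ref{sec:base} shows that, without bursts, an initially empty system keeps a bounded average depth for exponentially long. The bound does not depend on the staleness.

\paragraph{Guaranteed recovery:} Section~\ref{sec:recover} proves recovery from every state when $\lambda<\lambda_-$, for every snapshot period and every lag that is a multiple of it. For $d=2$ it also proves recovery at every $\lambda<1$, provided the fuzz is large compared with the staleness.

\paragraph{A single burst:} Section~\ref{sec:one} assumes that the snapshot period is at least a constant times $b^2$. If $\lambda>\lambda_+$, one period at capacity causes exponentially long herding. If $\lambda<\lambda_+$, some bursts above capacity are absorbed.

\paragraph{Two bursts:} Section~\ref{sec:two} assumes a sufficiently long snapshot period, and shows that two bursts below capacity can cause such herding when $\lambda_-<\lambda\le\lambda_+$. If $d\ge4$ and the scheduler does not read the latest snapshot, the proof also needs $\lambda<2/(3-2^{1-d})$.

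\medskip
Section~\ref{sec:all} assembles these results, and Section~\ref{sec:related} discusses earlier work.

\section{Framework}
\label{sec:framework}

\subsection{The core model}

There are $n$ queues. Each has a server with independent exponential service times of mean $1$. The \emph{depth} of a queue is the number of jobs in it. Fix $\Delta>0$ and integers $d\ge2$, $b\ge1$ and $K\ge1$.

\emph{Period} $j$ is the time interval $((j-1)\Delta,j\Delta]$. \emph{Snapshot} $j$ records the depths $X_{i,j}$ at its end, and $\bar X_j$ is their average. During period $j$, jobs arrive in a Poisson process of rate $n\lambda_j$, and the scheduler reads snapshot $j-K$. We say that this snapshot \emph{governs} the period. This is the lag model of~\cite{DRU} with lag $(K-1)\Delta$. The case $K=1$ is the periodic update model of~\cite{old}.

A job probes $d$ queues, independently and uniformly at random. A probe is \emph{eligible} if its recorded depth exceeds the smallest recorded depth among the probes by at most $b$. The job follows a uniformly random eligible probe. For $d=2$ this is the fuzz rule of~\cite{DRU}, and for $d>2$ it is the extension that we adopt.

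The loads $\lambda_j$ are deterministic and are at least the \emph{ambient load} $\lambda\in(0,1)$. Periods with $\lambda_j>\lambda$ are \emph{bursts}, and load $1$ is \emph{capacity}. In an \emph{empty start}, all snapshots $j\le0$ are zero.

\subsection{Notation and thresholds}

A statement about snapshots holds \emph{persistently} if there is a $c>0$, independent of $n$, such that for all large $n$, with probability at least $1-e^{-cn}$, it holds at all the specified snapshots of index at most $e^{cn}$. The positive constants $B,C,b_0,c_0$ in the theorems depend only on $d$ and $\lambda$.

A queue is \emph{shallow} if its depth is at most $b$, and \emph{deep} otherwise. Let $h_j$ be the fraction of deep queues in snapshot $j$. For a given snapshot, $\mu$ denotes the empirical distribution of the depths. For example, $\mu(>x)$ is the fraction of queues deeper than $x$.

Let $\alpha(h)=1+h+\dots+h^{d-1}$, and let $q$ be the unique root of $\alpha(q)=d(1-q)^{d-1}$ in $(0,1)$. Then $q<1/2$. The two thresholds are
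\[
\lambda_-=\frac1{\alpha(1/2)}=\frac{2^{d-1}}{2^d-1},
\qquad
\lambda_+=\frac1{\alpha(q)}=\frac1{d(1-q)^{d-1}} .
\]
\begin{center}
\begin{tabular}{c|ccc}
\toprule
$d$ & 2 & 3 & 4\\
\midrule
$\lambda_-$ & $2/3$ & $4/7$ & $8/15$\\
$\lambda_+$ & $3/4$ & $0.708\ldots$ & $0.711\ldots$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Analytical tools}

For a distribution $\mu$, let $r(x)$ be $d$ times the probability that a probe of depth $x$ is chosen against $d-1$ independent probes drawn from $\mu$. Given the history before period $j$, the queues evolve during that period as independent $M/M/1$ queues. Queue $i$ has arrival rate $a_{i,j}=\lambda_j r(X_{i,j-K})$, where $r$ is computed from the governing snapshot.

\begin{lemma}[Arrival rates]\label{lem:rates}
A set of $sn$ queues receives total rate at most $n\lambda_j(1-(1-s)^d)$. The function $r$ is nonincreasing, and:
\begin{enumerate}
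\item[(a)] $r(x)\le\alpha(\mu(>b))$ for all $x$;
\item[(b)] $r(x)\ge\alpha(\mu(>2b))$ for $x\le b$;
\item[(c)] $d\,\mu(>x+b)^{d-1}\le r(x)\le d\,\mu(\ge x-b)^{d-1}$;
\item[(d)] if $d=2$, then $r(x)=1+\mu(>x+b)-\mu(<x-b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A job can join a set only if it probes the set. Lowering the depth of an eligible probe keeps it eligible and makes no other probe newly eligible, so its chance of being chosen does not fall.

If $N$ is binomial with parameters $d-1$ and $1-h$, then $d\,\mathbb E[1/(1+N)]=\alpha(h)$. Shallow probes are always eligible, which gives (a). A shallow probe makes all probes deeper than $2b$ ineligible, which gives (b). A probe of depth $x$ wins if all the others exceed $x+b$, and loses if one of them is below $x-b$. This gives (c) and (d).
\end{proof}

For upper bounds we compare each queue with a \emph{fluid queue} whose server is slower by $\eps$:
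\begin{equation}\label{eq:fluid}
y_{i,j}=\bigl(y_{i,j-1}+(a_{i,j}-1+\eps)\Delta\bigr)^+ .
\end{equation}

\begin{lemma}[Fluid comparison]\label{lem:fluid}
Let $0<\eps\le1$, and suppose that all rates $a_{i,j}$ are at most $d$. There are random variables $E_{i,j}\ge0$ and a constant $B=B(d,\eps)$ with the following properties.
\begin{enumerate}
\item[(a)] On every sample path, if \eqref{eq:fluid} is started at any $l\ge0$ with $y_{i,l}\ge X_{i,l}$, then $X_{i,j}\le y_{i,j}+E_{i,j}$ for all $j\ge l$.
\item[(b)] For every $j\ge0$, $\Pr\bigl(\sum_iE_{i,j}>Bn\bigr)\le e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i(t)$ be the arrival rate of queue $i$ at time $t$. Let $N_i(s,t)$ be its number of arrivals in $(s,t]$ minus its number of potential service completions, which form a unit Poisson process. Put
\[
E_i(t)=\sup_{0\le s\le t}\Bigl(N_i(s,t)-\int_s^t(a_i(v)-1+\eps)\,dv\Bigr),\qquad E_{i,j}=E_i(j\Delta).
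\]
The depth at time $t\ge l\Delta$ is the larger of $X_{i,l}+N_i(l\Delta,t)$ and $\sup_{l\Delta\le s\le t}N_i(s,t)$. The fluid queue is given by the same formula, with $y_{i,l}$ in place of $X_{i,l}$ and the integral in place of $N_i$. This proves (a).

The process $E_i$ jumps up by $1$ at rate $a_i$, and jumps to $(E_i-1)^+$ at rate $1$. Between jumps it moves with velocity $1-a_i-\eps$, reflected at $0$. Let $\beta=\eps/(2d+2)$, $\kappa=\beta\eps/2$ and $f_i=e^{\beta E_i}$. When $E_i\ge1$, the drift of $f_i$ is
\[
f_i\bigl(a_i(e^\beta-1-\beta)+(e^{-\beta}-1+\beta)-\beta\eps\bigr)\le f_i\bigl((d+1)\beta^2-\beta\eps\bigr)=-\kappa f_i .
\]
When $E_i<1$, both $f_i$ and its drift are bounded. So the drift is always at most $\kappa(A-f_i)$, for some $A=A(d,\eps)\ge1$.

No two queues jump together. Hence, for a set $U$ of queues, $u_U(t)=\mathbb E\prod_{i\in U}f_i(t)$ satisfies
\[
u_U'\le\kappa\sum_{i\in U}\bigl(Au_{U\setminus\{i\}}-u_U\bigr),\qquad u_U(0)=1 .
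\]
Induction on $|U|$ gives $u_U\le A^{|U|}$. Markov's inequality gives (b) with $B=(1+\ln A)/\beta$.
\end{proof}

By a union bound, $\sum_iE_{i,j}\le Bn$ persistently. Whenever we use the lemma, we work on this event. Unless stated otherwise, the fluid starts from $y_{i,0}=X_{i,0}$. If $s_j$ is the fraction of queues with $y_{i,j}>0$, then
\begin{equation}\label{eq:hs}
h_j\le s_j+B/b,\qquad\text{and}\qquad \bar X_j\le B\ \text{ whenever } s_j=0 .
\end{equation}

\begin{lemma}[One period]\label{lem:period}
Let a queue start a period at depth $x$ with arrival rate $a$, and end it at depth $X'$. Fix $0<\eps\le1$.
\begin{enumerate}
\item[(a)] $\Pr(X'=z)\le2\Delta^{-1/2}+(1-a)^+a^z$ for every $z\ge0$.
\item[(b)] If $a\ge1+\eps$, then $\Pr(X'\le\eps\Delta/2)\le12/(\eps^2\Delta)$.
\item[(c)] Let $Z$ be geometric with $\Pr(Z\ge z)=a^z$. As $\Delta\to\infty$, the total variation distance between $X'$ and $Z$ tends to $0$, uniformly over $a$ and $x$ with $x\le(1-a-\eps)\Delta$.
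\item[(d)] Fix $\zeta>0$ and condition on the history before a period. With probability $1-e^{-\Omega(n)}$, the snapshot at its end has $\mu(I)$ within $\zeta$ of its conditional mean for every interval $I$. The implied constant depends only on $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the number of arrivals minus the number of potential completions in the period. The classical transient law of the $M/M/1$ queue~\cite[Chapter~2]{kleinrock} can be written as
\[
\Pr(X'=z)=\Pr(S=z-x)+a^z\Pr(S=-x-z-1)+(1-a)a^z\Pr(S\le-x-z-2).
\]
For $a>1$, rewrite the middle term as $a^{-x-1}\Pr(S=x+z+1)$. No atom of $S$ exceeds the largest atom of a Poisson variable of mean $\Delta$, which is at most $\Delta^{-1/2}$. This proves (a).

For (b), use $X'\ge S$, reduce to $a=1+\eps$ by monotonicity, and apply Chebyshev's inequality. For (c), run a stationary queue from depth $Z$ with the same arrivals and potential completions. The two queues agree at the end unless $\max(x,Z)+S>0$. This has probability $o(1)$, since $\mathbb EZ\le1/\eps$, $x+\mathbb ES\le-\eps\Delta$ and $\operatorname{Var}S\le2\Delta$.

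For (d), apply Hoeffding's inequality to the open and closed half-lines ending at $O(1/\zeta)$ equally spaced quantiles of the conditional mean of $\mu$. Monotonicity extends the estimate to all half-lines, and hence to intervals.
\end{proof}

\section{Baseline: lag and fuzz with no bursts}
\label{sec:base}

It is well known that a weaker preference for short queues can prevent herding~\cite{dahlin,zhou}. We need the following version of this principle.

\begin{theorem}\label{thm:base}
Let $\lambda<1$ and $b\ge b_0$, and let $\Delta$ and $K$ be arbitrary. From an empty start with no bursts, $\bar X_j\le B$ persistently.
\end{theorem}

\begin{proof}
Choose $\eps$ with $\lambda\alpha(\eps)\le1-\eps$. Take $B$ from Lemma~\ref{lem:fluid} and let $b\ge B/\eps$. Put $s_j=0$ for $j\le0$. If $s_{j-K}=0$, then \eqref{eq:hs} and Lemma~\ref{lem:rates}(a) bound all rates in period $j$ by $1-\eps$. If also $s_{j-1}=0$, then $s_j=0$. Thus fluid that vanishes at $K$ consecutive snapshots stays zero, and \eqref{eq:hs} completes the proof.
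\end{proof}

\section{Guaranteed recovery}
\label{sec:recover}

We now let time $0$ be the end of the last burst, and allow any state at that time.

\begin{theorem}\label{thm:recover}
Suppose that $\lambda_j=\lambda$ for $j\ge1$ and that all depths at time $0$ are at most $M$. The earlier snapshots, $\Delta$ and $K$ are arbitrary. Assume either
\begin{enumerate}
\item $\lambda<\lambda_-$ and $b\ge b_0$; or
\item $d=2$, $\lambda<1$ and $b\ge b_0+3K\Delta$.
\end{enumerate}
Then $\bar X_j\le B$ persistently for $j\ge CK(K+M/\Delta)$.
\end{theorem}

The proof of the first case is an accounting argument. A snapshot with many backlogged queues creates new backlog $K$ periods later. But those queues were all busy in the period before the snapshot, which consumed backlog. Below $\lambda_-$, more is consumed than is created.

\begin{proof}
(1) Let
\[
g(u)=\lambda(1-u^d)-(1-u)=(1-u)(\lambda\alpha(u)-1).
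\]
By Lemma~\ref{lem:rates}, the sum of $a_{i,j}-1$ over any $(1-u)n$ queues is at most $ng(u)$. The function $g$ is concave and $d$-Lipschitz on $[0,1]$. Also $g(1)=0$ and $g(1/2)=-\gamma$ for some $\gamma>0$, so $g$ increases on $[0,1/2]$. Choose $\eps\le\gamma/(2d+4)$ with $\lambda\alpha(1/2+\eps)\le1-2\eps$, and let $b\ge B/\eps$.

Put $F_j=\sum_iy_{i,j}/(n\Delta)$ and $D_j=F_j-F_{j-1}$, with positive and negative parts $D_j^+$ and $D_j^-$. Call $j\ge1$ \emph{crowded} if $s_j>1/2$. We claim that
\begin{equation}\label{eq:account}
D_{j+K}^+-D_j^-\le-\tfrac{\gamma}{2}\,\mathbf 1\{j\text{ is crowded}\}.
\end{equation}
If $j$ is not crowded, all rates in period $j+K$ are at most $1-2\eps$. Then $D_{j+K}\le0$, and \eqref{eq:account} holds.

Suppose that $j$ is crowded. A queue with $y_{i,j}>0$ gains exactly $(a_{i,j}-1+\eps)\Delta$ fluid in period $j$, and no other queue gains any. Therefore
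\begin{equation}\label{eq:consume}
-D_j^-\le D_j\le g(1-s_j)+\eps .
\end{equation}
Next, let $(1-v)n$ queues have rate above $1$ in period $j+K$. If $v\le h_j$, their total excess rate is at most $ng(v)$. If $v>h_j$, Lemma~\ref{lem:rates}(a) bounds it by $n(1-h_j)(\lambda\alpha(h_j)-1)^+=ng(h_j)^+$. Since $h_j\le s_j+\eps$,
\begin{equation}\label{eq:produce}
D_{j+K}^+\le\max_{u\le s_j}g(u)^++(d+1)\eps .
\end{equation}
For $1/2\le u\le s_j$, concavity gives
\[
g(u)\le2g(1/2)-g(1-u)\le-2\gamma-g(1-s_j).
\]
For $u<1/2$ we have $g(u)<0\le-\gamma-g(1-s_j)$. So the maximum in \eqref{eq:produce} is at most $-\gamma-g(1-s_j)$. Adding \eqref{eq:consume} and \eqref{eq:produce} proves \eqref{eq:account}.

Let $N$ be the number of crowded snapshots up to $J=\lfloor e^{cn}\rfloor$. Each $D_j$ is at most $d$, so
\[
0\le F_J\le F_0+\sum_{j=1}^KD_j^++\sum_{j=1}^J(D_{j+K}^+-D_j^-)\le\frac M\Delta+dK-\frac{\gamma N}2 .
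\]
Hence $N=O(K+M/\Delta)$.

Now consider $\max_iy_{i,j}/\Delta$. It rises by at most $d$ in each of the first $K$ periods, and in each period governed by a crowded snapshot. In any other period it falls by at least $\eps$ or ends at zero. So only $O(K+M/\Delta)$ snapshots have $s_j>0$. Among the first $CK(K+M/\Delta)$ snapshots there are therefore $K$ consecutive ones with no fluid. From then on the fluid stays zero, as in Theorem~\ref{thm:base}.

(2) Choose $\eps$ with $\lambda(1+\eps)\le1-2\eps$. Let $b_0=B/\eps$ and $L_j=M-\eps j\Delta$. We prove by induction on $j\ge1$ that
\begin{equation}\label{eq:barrier}
X_{i,j}\le(L_j+3K\Delta)^++E_{i,j}\qquad\text{for all }i.
\end{equation}
This gives $\bar X_j\le B$ once $j\ge(M/\Delta+3K)/\eps$.

First suppose that \eqref{eq:barrier} holds at $j$, and that a queue has depth $x\ge L_j$ in that snapshot. Every queue $i'$ deeper than $x+b$ has $E_{i',j}>b_0$, so $\mu(>x+b)\le\eps$. By Lemma~\ref{lem:rates}(d), the queue of depth $x$ has rate at most $1-2\eps$ in period $j+K$.

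For the induction step, fix $i$ and $j$. Let $l$ be the last index in $[1,j-K]$ with $X_{i,l}<L_l$, or $0$ if there is none. Start the fluid of queue $i$ at $y_{i,l}=L_l$. It rises by at most $2\Delta$ in each of the next $K$ periods. By the previous paragraph, in each later period up to $j$ it falls by at least $\eps\Delta$ or ends at zero. Thus
\[
y_{i,j}\le\bigl(L_l+2K\Delta-\eps(j-l-K)\Delta\bigr)^+\le(L_j+3K\Delta)^+,
\]
and Lemma~\ref{lem:fluid}(a) gives \eqref{eq:barrier}.
\end{proof}

\paragraph{Significance:} For fixed $K$, the recovery time is $O(M+\Delta)$. The two cases offer two ways to be safe: keep the load below $\lambda_-$, or, for $d=2$, scale the fuzz with the age of the information. The next section shows that the constant fuzz of Theorem~\ref{thm:base} is not enough at high load.

\section{A single burst}
\label{sec:one}

\begin{theorem}\label{thm:one}
Let $b\ge b_0$ and $\Delta\ge Cb^2$, let $K$ be arbitrary, and start empty.
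\begin{enumerate}
\item Let $\lambda_+<\lambda<1$, and let $j_0$ be the first burst period. Suppose that $\lambda_{j_1}\ge1$ for some $j_1\in[j_0,j_0+K)$. Then, whatever the other loads $\lambda_j\ge\lambda$ are, persistently
\[
\bar X_{j_1+mK}\ge c_0\Delta\qquad(m=1,2,\dots).
\]
\item Let $\lambda<\lambda_+$. If $1\le\lambda_1\le1+c_0$ and there are no other bursts, then $\bar X_j\le B$ persistently for $j\ge K+C$.
\end{enumerate}
\end{theorem}

In particular, if the burst in part 1 stays at or above capacity for its first $K$ periods, the lower bound holds at every snapshot from $j_0+K$ on.

The obstacle in part 1 is that herding would stop if the deep queues came to tie with one another. We therefore track both the fraction of deep queues and how spread out they are.

\begin{proof}
(1) Choose $\delta\in(0,1/4)$ with
\[
\lambda\alpha(q)\ge1+\delta,\qquad\lambda d(1-q-2\delta)^{d-1}\ge1+\delta .
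\]
A \emph{window} is a set of depths $[z,z+b]$ with $z>b$. Call a snapshot \emph{spread} if $\mu(>2b)\ge q$ and every window has mass at most $\delta$. Call a period \emph{polarized} if at least $(q+\delta)n$ queues have rate at least $1$, and at most $3\delta n$ queues have rate in $(1-\delta,1)$. The conclusion of Lemma~\ref{lem:period}(d) with $\zeta=\delta/8$ holds persistently, and we assume it.

\emph{A polarized period ends in a spread snapshot.} By Lemma~\ref{lem:period}(a), a queue with rate at least $1$ ends at depth at most $2b$ with probability at most $2(2b+1)/\sqrt\Delta\le\delta/2$. So $\mu(>2b)$ has conditional mean at least $q+\delta/2$.

For $a<1$, the sum of $(1-a)a^z$ over a window is at most $a^{b+1}(1-a^{b+1})\le1/4$. So the mass of any window has conditional mean at most
\[
\frac{2(b+1)}{\sqrt\Delta}+(1-\delta)^{b+1}+\frac{3\delta}4\le\frac{7\delta}8,
\]
if $b_0$ and $C$ are large. Hence the snapshot is spread. These estimates do not involve the depths at the start of the period.

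\emph{A period $j$ governed by a spread snapshot is polarized.} By Lemma~\ref{lem:rates}(b), shallow queues have rate at least $1+\delta$. Consider a queue of recorded depth $x>b$ with $\mu(\ge x)\ge1-q-\delta$. Since $[x,x+b]$ is a window, $\mu(>x+b)\ge1-q-2\delta$. By Lemma~\ref{lem:rates}(c), this queue also has rate at least $1+\delta$. The queues with $\mu(\ge x)<1-q-\delta$ form a fraction less than $1-q-\delta$. Therefore
\begin{equation}\label{eq:over}
\text{at least $(q+\delta)n$ queues have rate at least $1+\delta$.}
\end{equation}

Let $T$ be the set of queues with rate in $(1-\delta,1)$, and suppose that it is nonempty. Let $x$ and $x'$ be the least and greatest recorded depths in $T$. Both exceed $b$. Put $u=(\lambda_jd)^{-1/(d-1)}<1$. Lemma~\ref{lem:rates}(c) gives
\[
\mu(>x+b)\le u,\qquad\mu(\ge x'-b)\ge(1-\delta)^{1/(d-1)}u\ge u-\delta .
\]
So the depths strictly between $x+b$ and $x'-b$ have mass at most $\delta$ when $x'>x+2b$. The rest of $[x,x']$, or all of it when $x'\le x+2b$, is covered by two windows. Hence $|T|\le3\delta n$.

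\emph{Period $j_1$ is polarized.} Its governing snapshot precedes every burst. By Theorem~\ref{thm:base}, its fraction of deep queues is at most $B/b\le\delta$. By Lemma~\ref{lem:rates}(b), all other queues have rate at least $\lambda_{j_1}\ge1$.

By induction, \eqref{eq:over} holds in every period $j_1+mK$ with $m\ge1$. By Lemma~\ref{lem:period}(b) and (d), at least $qn$ queues end each such period deeper than $\delta\Delta/2$.

(2) Choose $\eps$ such that $\lambda\alpha(q+\eps)$ and $\lambda d(1-q+\eps)^{d-1}$ are both at most $1-3\eps$. Let $b\ge B/\eps$ and $c_0\le\eps$. In period $1$ all rates equal $\lambda_1\le d$, so Lemma~\ref{lem:fluid} applies, and $y_{i,1}\le2\eps\Delta$. By Lemma~\ref{lem:period}(a) and (d), with probability $1-e^{-\Omega(n)}$ any $b+1$ consecutive depths have mass at most $\eps$ in snapshot $1$.

Periods $2,\dots,K$, if there are any, have all rates equal to $\lambda\le1-3\eps$, so they end with no fluid. At least $(1-q)n$ queues have a depth $x$ in snapshot $1$ with $\mu(>x)\le1-q$. By Lemma~\ref{lem:rates}(c), these queues have rate at most $1-3\eps$ in period $K+1$, and end it with no fluid. Thus $s_j\le q$ for $2\le j\le K+1$.

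By induction, using \eqref{eq:hs} and Lemma~\ref{lem:rates}(a), all later rates are at most $1-3\eps$ and $s_j$ stays at most $q$. Since $y_{i,K+1}\le d\Delta$, the fluid vanishes within $d/\eps$ more periods.
\end{proof}

\paragraph{Significance:} Above $\lambda_+$, a single period at load $1$ adds only $(1-\lambda)\Delta$ jobs per queue on average. It is enough to move the system from average depth at most $B$ to recurring average depth $\Omega(\Delta)$. Part 2 shows that $\lambda_+$ cannot be lowered in this statement, for any $d$ or $K$.

\section{Two bursts below capacity}
\label{sec:two}

\begin{theorem}\label{thm:two}
Let $\lambda_-<\lambda\le\lambda_+$. If $d\ge4$ and $K\ge2$, assume also that $\lambda<2/(3-2^{1-d})$. Let $b\ge b_0$ and $\Delta\ge\Delta_0(d,\lambda,b)$. There are loads $\lambda_1,\lambda_{K+1}\in(\lambda,1)$ such that, from an empty start and with no other bursts, persistently
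\[
\bar X_{1+mK}\ge c_0\Delta\qquad(m=2,3,\dots).
\]
\end{theorem}

The two bursts will split the queues into halves that then exchange roles. To first order, the exchange maps the deep fraction $h$ to $1-h$. This map has no restoring force, so small errors could accumulate and end the oscillation. The proof finds a restoring force of size $e^{-\Theta(b)}$. A few draining queues happen to exceed depth $b$ at the next snapshot and miss their turn, and this happens more often in the larger half.

\begin{proof}
\emph{Step 1: constants.} Let $p=1/2-\lambda2^{-d}$, and define
\[
a_\uparrow=\lambda\alpha(1/2),\qquad
a_\downarrow=\begin{cases}\lambda d2^{1-d}&K=1,\\ \lambda&K\ge2,\end{cases}\qquad
a_*=\begin{cases}\lambda(3/2-p)&d=2,\\ \lambda d(1-p)^{d-1}&d\ge3.\end{cases}
\]
We check that
\begin{equation}\label{eq:three}
a_\uparrow>1,\qquad a_\uparrow+a_\downarrow<2,\qquad a_*<0.9 .
\end{equation}
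The first inequality is $\lambda>\lambda_-$. For $K\ge2$, the second is $\lambda<2/(3-2^{1-d})$. This is assumed for $d\ge4$, and follows from $\lambda\le\lambda_+$ for $d=2,3$, where the bounds are $4/5$ and $8/11$.

For $K=1$ we have $a_\uparrow+a_\downarrow=2\lambda(1+t)$ with $t=(d-1)2^{-d}$. Now $d(1-t)^d>1$, directly for $d=2,3$, and by Bernoulli's inequality and $dt\le3/4$ for $d\ge4$. So $d(1-t)^{d-1}>1/(1-t)>\alpha(t)$. Hence $q>t$, and $\lambda\le1/\alpha(q)<1/(1+t)$.

Finally, $\lambda\le3/4$ gives $a_*\le57/64$ for $d=2$ and $a_*<0.8$ for $d=3$. For $d\ge4$, $a_*\le d(9/16)^{d-1}<0.8$. This proves \eqref{eq:three}.

Fix $\eps>0$ with $a_\uparrow\ge1+2\eps$ and $a_\uparrow+a_\downarrow\le2-5\eps$. We will choose small constants $\eta$ and $\xi$, then $b$, then $\Delta$, in that order. Below, $o(1)$ tends to $0$ as $\Delta\to\infty$ with $b$ fixed, uniformly in the period, in $K$ and in $n\ge\Delta$. We write $o(n)$ for $o(1)\,n$. We assume the events in Lemma~\ref{lem:fluid}, and in Lemma~\ref{lem:period}(d) with $\zeta=1/\Delta$. They hold persistently, and the rest of the argument is deterministic.

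\emph{Step 2: rates.} Call period $1+mK$ \emph{round} $m$. The snapshot at its end governs round $m+1$. In that snapshot, call a deep queue \emph{long} if its depth exceeds $\sqrt\Delta$, and a \emph{straggler} otherwise. Let $H_m$ and $\psi_m$ be the fractions of deep queues and of stragglers. Call round $m\ge1$ \emph{balanced} if $|H_m-1/2|\le\eta$ and $\psi_m\le\eta$.

By Lemma~\ref{lem:period}(a) and the bound $(1-a)^+a^z\le1/z$, every interval $[x-b,x+b]$ with $x>\sqrt\Delta$ has mass $o(1)$. So, by Lemma~\ref{lem:rates}, we can fix $\eta$ so small that the round after a balanced round has these properties:
\begin{enumerate}
\item[(R1)] All rates are at most $a_\uparrow+\eps$, and shallow queues have rate at least $1+\eps$.
\item[(R2)] The $k$th deepest queue, if it is long, has rate $\lambda d(k/n)^{d-1}+o(1)\le a_\downarrow+\eps$.
\item[(R3)] If at least $(p-3\eta)n$ queues are recorded as empty, all stragglers have rate at most $0.9$.
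\end{enumerate}
Here (R1) uses parts (a) and (b) of that lemma, (R2) uses (c), and (R3) uses (d) for $d=2$ and (c) for $d\ge3$. We also require
\[
\eta<1/4,\qquad\lambda d(1/2+\eta)^{d-1}<a_\downarrow+\eps,\qquad\alpha(\eta)<\min(a_\uparrow,1/\lambda).
\]

\emph{Step 3: the bursts.} Let $\lambda_1=\rho=\eta^{1/(b+1)}$, which lies in $(\lambda,1)$ for large $b$. All rates in round $0$ equal $\rho$. By Lemma~\ref{lem:period}(c) and (d), snapshot $1$ is within $o(1)$ in total variation of the geometric law with tail $\rho^x$.

Let $r$ be the function of Lemma~\ref{lem:rates} for this geometric law. Let $x_0$ be the least $x$ with $\rho^x\le1/2$, so that $x_0\le b$ for large $b$. Set $\lambda_{K+1}=1/r(x_0)$. Lemma~\ref{lem:rates} gives $1<r(x_0)\le\alpha(\eta)$, so $\lambda_{K+1}\in(\lambda,1)$.

In round $1$, a queue of recorded depth $x$ has rate $r(x)/r(x_0)+o(1)\le a_\uparrow+\eps$. Only $o(n)$ queues are long in snapshot $1$, and by Lemma~\ref{lem:rates}(c) they have rate $o(1)$.

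\emph{Step 4: backlog does not accumulate.} Let $G=a_\uparrow-1+2\eps$. Suppose that $m\ge0$ and that rounds $1,\dots,m$ are balanced. We claim that, with $o(n)$ exceptions, each queue starts round $m+1$ at depth
\begin{equation}\label{eq:start}
\text{at most $G\Delta+2\sqrt\Delta$ if it was long after round $m$, and at most $\sqrt\Delta$ otherwise.}
\end{equation}
At any snapshot, only $o(n)$ queues have $E_{i,j}>\sqrt\Delta$. Also, each round so far has added at most $G\Delta$ to any fluid queue.

Let $K\ge2$. We show by induction that each period so far that is not a round ends with no fluid. Such a period is governed by an initial snapshot, or by the end of an earlier period that is not a round. So its rates are at most $\lambda\alpha(B/b)\le a_\downarrow+\eps$. It can therefore remove $(1-a_\downarrow-2\eps)\Delta\ge G\Delta$ fluid from each queue, which is all there is. In particular there is no fluid at the start of round $m+1$, and \eqref{eq:start} follows.

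Let $K=1$. The claim is trivial for a queue that is not long. For a long queue, restart its fluid at the last snapshot in which it was not long. The fluid starts at no more than $\sqrt\Delta$ and gains at most $G\Delta$ in the next round. By (R2) and Step 3, it does not increase after that. Lemma~\ref{lem:fluid}(a) gives \eqref{eq:start}.

\emph{Step 5: the second burst splits the queues in half.} Let $x<x'\le b$. If all other probes lie in $(x+b,x'+b]$, a probe of depth $x$ always wins, while a probe of depth $x'$ wins with probability $1/d$. For any other values of those probes, depth $x$ does at least as well as depth $x'$. Hence
\[
r(x)-r(x')\ge\bigl(\eta(\rho^x-\rho^{x'})\bigr)^{d-1}.
\]
Fix a small $\xi>0$, and put $\sigma=\lambda(\eta\xi/2)^{d-1}$, which does not depend on $b$. For large $b$, the displayed bound and the monotonicity of $r$ give two facts about round $1$. Queues with $\rho^x\ge1/2+\xi$ have rate at least $1+\sigma-o(1)$. Queues with $\rho^x\le1/2-\xi$ have rate at most $1-\sigma+o(1)$.

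These two groups have mass at least $1/2-\xi-o(1)$ and $1/2-2\xi$, respectively. By Lemma~\ref{lem:period}(b), a queue in the first group ends long with probability $1-o(1)$. By \eqref{eq:start} and Lemma~\ref{lem:period}(c), all but $o(n)$ queues in the second group end deep with probability at most $(1-\sigma/2)^{b+1}+o(1)$. For large $b$ and then large $\Delta$, it follows that
\begin{equation}\label{eq:init}
|H_1-1/2|\le5\xi,\qquad\psi_1\le5\xi .
\end{equation}

\emph{Step 6: the recursion.} Define
\[
\phi(v)=\int_0^v(\lambda du^{d-1})^{b+1}\,du,\qquad\Phi=\phi(1/2+\eta),\qquad\theta=\max(0.9,\,a_\downarrow+\eps)^{b+1}.
\]
On $[0,1/2+\eta]$ we have $0\le\phi'\le\theta$. As $b\to\infty$, both $\theta$ and $\Phi$ tend to $0$, and so does $\phi(1/2)/\Phi\le(1+2\eta)^{-b}$. Since $\Phi\ge e^{-O(b)}$, there is an integer $N$, independent of $b$ and $\xi$, with $\theta^N\le\Phi/2$ for all large $b$.

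Suppose that rounds $1,\dots,m$ are balanced, and consider round $m+1$.
\begin{itemize}
\item By (R1), a shallow queue ends deeper than $\eps\Delta/2$ with probability $1-o(1)$.
\item By (R2) and \eqref{eq:start}, Lemma~\ref{lem:period}(c) applies to all but $o(n)$ long queues, because $1-a_\downarrow-2\eps\ge G+\eps$. Up to $o(1)$, they contribute no long queues and a mass $\phi(H_m-\psi_m)$ of stragglers. They also contribute a mass $\int_0^{H_m-\psi_m}(1-\lambda du^{d-1})\,du\ge p-2\eta$ of empty queues.
\item If $m\ge2$, the last estimate, applied one round earlier, shows that (R3) is in force. By \eqref{eq:start} and Lemma~\ref{lem:period}(c), up to $o(1)$ the stragglers then contribute no long queues and a mass at most $\theta\psi_m$ of stragglers.
\end{itemize}
For every $m\ge1$, the first two items give
\begin{equation}\label{eq:crude}
\psi_{m+1}\le\psi_m+\Phi+o(1),\qquad|H_{m+1}-\tfrac12|\le|H_m-\tfrac12|+\psi_m+\Phi+o(1).
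\end{equation}
For $m\ge2$, the three items together give
\begin{equation}\label{eq:fine}
H_{m+1}=1-H_m+\psi_{m+1}+o(1),\qquad|\psi_{m+1}-\phi(H_m)|\le\theta\psi_m+o(1).
\end{equation}

\emph{Step 7: an invariant region.} Put $H_{\rm hi}=1/2+\eta$ and $H_{\rm lo}=1/2-\eta+\Phi/2$, and let
\[
\mathcal R=\{(H,\psi):H_{\rm lo}\le H\le H_{\rm hi},\ \psi\le2\Phi\}.
\]
For large $b$, we have $H_{\rm lo}\le1/2-\eta/2$, and a round that ends in $\mathcal R$ is balanced.

Choose $\xi$ small in terms of $\eta$ and $N$. By \eqref{eq:init} and \eqref{eq:crude}, rounds $1,\dots,N+2$ are balanced, with $|H_m-1/2|\le\eta/2$. By \eqref{eq:fine},
\[
\psi_{N+2}\le\Phi/(1-\theta)+\theta^N+o(1)\le2\Phi .
\]
So round $N+2$ ends in $\mathcal R$.

Suppose that $(H_m,\psi_m)\in\mathcal R$ for some $m\ge N+2$, and that all earlier rounds from $1$ on are balanced. The function $1-H+\phi(H)$ is decreasing on $[0,H_{\rm hi}]$, and $H_{\rm lo}+H_{\rm hi}=1+\Phi/2$. So \eqref{eq:fine} gives
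\begin{align*}
\psi_{m+1}&\le\Phi+2\theta\Phi+o(1),\\
H_{m+1}&\le H_{\rm hi}-\Phi/2+\phi(1/2)+2\theta\Phi+o(1),\\
H_{m+1}&\ge H_{\rm lo}+\Phi/2-2\theta\Phi-o(1).
\end{align*}
Take $b$ so large that $\phi(1/2)+2\theta\Phi\le\Phi/4$. Then take $\Delta$ so large that the $o(1)$ terms are at most $\Phi/4$. Round $m+1$ now ends in $\mathcal R$.

Hence all rounds $m\ge1$ are balanced. The first item of Step 6 gives $\bar X_{1+mK}\ge\eps\Delta/8$ for $m\ge2$.
\end{proof}

\paragraph{Significance:} Since $\lambda_-<2/(3-2^{1-d})$, the theorem always applies just above $\lambda_-$. So the threshold in Theorem~\ref{thm:recover}(1) is optimal for every $d$ and $K$. The theorem also shows that keeping the load below capacity at all times does not rule out lasting herding.

\section{Putting it all together}
\label{sec:all}

Suppose that $d\le3$ or $K=1$. Fix $\lambda$, take $b$ large, and then take $\Delta$ large. Theorems~\ref{thm:recover}--\ref{thm:two} give the following picture.

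\begin{center}
\begin{tabular}{l|cc}
\toprule
 & Some bursts cause & Every first burst at or above capacity\\
Ambient load & lasting herding & causes lasting herding\\
\midrule
$\lambda<\lambda_-$ & no & no\\
$\lambda_-<\lambda<\lambda_+$ & yes & no\\
$\lambda_+<\lambda<1$ & yes & yes\\
\bottomrule
\end{tabular}
\end{center}

For $d\ge4$ and $K\ge2$ the table is the same, except that we have not proved the middle ``yes'' when $\lambda\ge2/(3-2^{1-d})$.

In the last two rows, compare a run that had the bursts with a run that did not. Afterwards both have the same parameters and the same load. For a time exponential in $n$, one keeps returning to average depth $c_0\Delta$, while the other stays below $B$. A load test that starts empty and holds the load steady would almost certainly see only the second behavior.

These results do not conflict with the simulations in~\cite{DRU}. Those use lag and fuzz separately, and take a snapshot about once per mean service time, so $\Delta\approx1$. Our lower bounds concern services in which each server completes many jobs between load reports. We have not optimized the constants $b_0$, $C$ and $\Delta_0$.

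\section{Related work}
\label{sec:related}

\subsection{Balanced allocation and recovery}
Azar, Broder, Karlin and Upfal~\cite{ABKU} analyzed balanced allocation of balls to bins. Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and Mitzenmacher~\cite{two} analyzed the queueing version. With exact information, Luczak and McDiarmid~\cite{LM} proved convergence to equilibrium in time $O(\log n)$ from initial states that are not too heavily loaded. Diwan, Raghavan and Upfal~\cite{DRU}, whose models we use, study the time to recover from a burst. Theorems~\ref{thm:one} and~\ref{thm:two} show that lag and fuzz together can make the memory of a burst last exponentially long.

\subsection{Stale and noisy information}
The closest earlier work is by Mitzenmacher~\cite{old} and Dahlin~\cite{dahlin}, who studied herd behavior under stale information through limiting models and simulation. Herding and its cyclic nature come from that work. Pender, Rand and Wesson~\cite{PRW} located the delay at which a fluid model with two queues begins to oscillate. Randomized routing as a remedy appears in~\cite{dahlin,zhou,he}. We add that a system in which herding has been suppressed can keep it as a second long-lived regime, and we locate the loads at which this begins.

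Los and Sauerwald~\cite{LS} prove tight gap bounds for balls and bins under fuzz, which they call myopic comparison. They also bound the gap under batching and delay. Their processes have no departures, so they have no load threshold of our kind.

\subsection{Metastability}
Bistability is classical in loss networks with alternative routing~\cite{GHK}, where Olesker-Taylor~\cite{OT} proved slow mixing. There a rerouted call occupies extra links. In distributed systems, overload that outlives its trigger is called a metastable failure~\cite{bronson,farah}. The sustaining mechanisms catalogued in~\cite{huang} are amplified work and degraded capacity, and~\cite{alvaro} analyzes the case of retries. In our model every job is served once and no server slows down. The sustaining mechanism lies entirely in where jobs are sent.

\subsection{Methods}
The reflection formula and the transient $M/M/1$ law are classical~\cite{kleinrock}. The exponential drift estimate in Lemma~\ref{lem:fluid} is of the standard kind developed by Hajek~\cite{hajek}.

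\section{Conclusions}

With a large fuzz and a long snapshot period, the performance of balanced allocation can depend on its history for a time exponential in the number of queues. For two choices, this becomes possible above load $2/3$. Above load $3/4$, it follows from any jump of the load to capacity that lasts a full period.

Three questions remain open. The first is the behavior at $\lambda=\lambda_-$, and in the part of the middle interval that Theorem~\ref{thm:two} omits. The second is the least period length that permits lasting herding. For $d=2$, $\lambda>3/4$ and fixed $K$, our results place it between $\Omega(b)$ and $O(b^2)$. The third is whether frequent snapshots with a very long lag behave in the same way. Theorem~\ref{thm:recover} covers that case, but our lower bounds do not.

\begin{thebibliography}{99}
\bibitem{alvaro} P. Alvaro, R. Isaacs, R. Majumdar, K.-K. Muniswamy-Reddy, M. Salamati and S. Soudjani. Formal analysis of metastable failures in software systems. arXiv:2510.03551, 2025.
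\bibitem{ABKU} Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{bronson} N. Bronson, A. Aghayev, A. Charapko and T. Zhu. Metastable failures in distributed systems. \emph{HotOS}, 2021.
\bibitem{dahlin} M. Dahlin. Interpreting stale load information. \emph{IEEE Trans. Parallel Distrib. Syst.} 11, 2000.
\bibitem{DRU} A. Diwan, P. Raghavan and E. Upfal. Balanced allocation: considerations from large scale service environments. arXiv:2601.10874, 2026.
\bibitem{farah} A. Farahbakhsh, Q. Lu, L. Alvisi, A. Haeberlen and R. Van Renesse. Characterizing metastable faults and failures. arXiv:2606.00942, 2026.
\bibitem{GHK} R. Gibbens, P. Hunt and F. Kelly. Bistability in communication networks. In \emph{Disorder in Physical Systems}, Oxford University Press, 1990.
\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.
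\bibitem{he} S. He, Y. Yang and Y. Yu. Randomized routing to remote queues. arXiv:2505.04942, 2025.
\bibitem{huang} L. Huang et al. Metastable failures in the wild. \emph{OSDI}, 2022.
\bibitem{kleinrock} L. Kleinrock. \emph{Queueing Systems, Volume I: Theory}. Wiley, 1975.
\bibitem{LS} D. Los and T. Sauerwald. Balanced allocations with the choice of noise. arXiv:2206.07503, 2022.
\bibitem{LM} M. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34, 2006.
\bibitem{old} M. Mitzenmacher. How useful is old information? \emph{IEEE Trans. Parallel Distrib. Syst.} 11, 2000.
\bibitem{two} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12, 2001.
\bibitem{OT} S. Olesker-Taylor. Metastability in loss networks with dynamic alternative routing. arXiv:2008.08691, 2020.
\bibitem{PRW} J. Pender, R. Rand and E. Wesson. Queues with choice via delay differential equations. \emph{Int. J. Bifurcation and Chaos} 27, 2017.
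\bibitem{VDK} N. Vvedenskaya, R. Dobrushin and F. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32, 1996.
\bibitem{zhou} X. Zhou, N. Shroff and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.
\end{thebibliography}

\end{document}
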